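# Unsafe Labels Divide the Local Dimension in Sparse Safety Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally sparse safety detectors for large language models are fitted on safe data, and they improve sharply once a small labeled sample is added. We ask how many safe examples a given number of unsafe labels can replace. Suppose that all but a fraction $\xi$ of safe feature vectors lie in $K$ unknown subspaces of dimension $k$, and that unsafe ones lie far from all of them. With $n$ safe examples and $m<k$ unsafe labels, we prove that the minimax false-positive rate at fixed recall is of order
$$\min\{1,\ (k/L)^t\,(L/n+\xi)\},\qquad L=m+1,$$
with no dependence on the number of features. The exponent $t$ is determined exactly. It is logarithmic in $K$ for coordinate masks and equals $K$ for arbitrary subspaces. The optimal learner is a halving algorithm that measures its version space by a Hilbert series. For the masked $\ell_1$ centroid score the dependence on $k/L$ is exponential, and for the $\ell_2$ score no amount of safe data compensates for having $o(k)$ labels. Finally, recalibrating a frozen detector cluster by cluster is worth at most a constant number of labels per cluster.

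## 1 Introduction

Safe inputs to a language model are abundant, while labeled unsafe inputs are scarce. Chen, Kur, Shevchenko and Krause (2026) therefore build detectors from safe data alone. They cluster sparse autoencoder (SAE) features, keep $k$ features per cluster, and score an input by a reconstruction residual or a centroid distance. Their strongest results, however, use some labels. After a per-cluster recalibration on 1% of the unsafe and benign out-of-distribution data, AUROC exceeds $0.96$ on all six of their models. Their theory does not say how many labels are needed, or how this number interacts with the amount of safe data.

Classical results cover the two extremes. Learning from one class handles $m=0$ unsafe labels, and VC theory applies once $m$ is at least of order $k$. We study the range in between and ask: *how many safe examples do $m$ unsafe labels replace?*

The answer has the same form for each scoring rule (Table 1). With $m$ labels, a problem of local dimension $k$ costs about as much safe data as $m$ unsupervised problems of local dimension $k/m$.

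| Scoring rule | Order of the safe sample size |
|---|---|
| Residual, coordinate masks | $m\,(k/m)^{t}$, with $t=\Theta(\log K)$ |
| Residual, arbitrary subspaces | $m\,(k/m)^{K}$ |
| Masked $\ell_1$ distance | between $m\,2^{ck/m}$ and $m\,(2m)^{Ck/m}$ |
| Masked $\ell_2$ distance | no finite size suffices |

*Table 1. Safe examples needed for fixed recall and a small fixed false-positive rate, given $1\le m\le ck$ unsafe labels and no contamination.*

Our contributions are as follows.

**Modeling.** In Section 3, we turn each scoring rule into a minimax problem with separate safe and unsafe sample sizes, and we give two learners.

**Exchange rates.** In Section 4, we prove matching bounds for residual scores, for all sample sizes and contamination levels. For the $\ell_1$ score, our bounds match up to a logarithm in the exponent.

**Limits of calibration.** We show that a detector frozen after safe-only training, with $\mathcal N_c$ clusters, gains no more from affine recalibration than an optimal learner gains from $O(\mathcal N_c)$ labels.

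Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Background: Local Sparsity and Scoring Rules

**Local sparsity.** An SAE maps each input to a sparse vector $z\in\mathbb R_+^d$. Local sparsity says that nearby safe inputs draw their active features from one small set. After clustering, this gives masks $S_1,\dots,S_K\subseteq[d]$ of size at most $k\ll d$. A typical safe vector lies in one of the coordinate subspaces $\mathbb R^{S_c}$. We treat the SAE as fixed.

**Residual scores.** The LearnedMask detector of Chen et al. flags inputs that the mask of their cluster reconstructs poorly. Its LoRA stage also adapts the autoencoder in each cluster, which tilts the subspace. We idealize both versions as the distance from $z$ to a union of subspaces $V_1,\dots,V_K$, called *patches*.

**Centroid scores.** Within a cluster, their FreqMask-KM detector flags $z$ if $\|z_S-\mu\|_p>\tau$, where $S$ is the mask. They use $p=1$ and also test $p=2$.

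## 3 Framework for Label-Assisted Detection

### 3.1 Models

Each model is a family of pairs $(\mathsf S,\mathsf U)$, consisting of a safe region and an unsafe region. Fix $\alpha\in(0,1)$.

- **Subspace model.** The patches are unknown subspaces of dimension at most $k$, with orthogonal projections $\Pi_c$. We set
$$\mathsf S=\bigcup_{c\in[K]}V_c,\qquad \mathsf U=\{z\ne0:\ \|\Pi_cz\|_2^2\le\alpha\|z\|_2^2\ \text{ for all }c\}.$$
- **Mask model.** This is the subspace model restricted to coordinate subspaces $V_c=\mathbb R^{S_c}$.
- **$\ell_p$ model.** There is one cluster, with a known mask $S$ of size $k$. We set $\mathsf S=\{z:\|z_S-\mu\|_p\le\tau\}$ with $\mu,\tau$ unknown, and $\mathsf U$ is its complement.

**Assumption 1.** *The safe and unsafe distributions $P_0,P_1$ on $\mathbb R_+^d$ satisfy $P_0(\mathsf S)\ge1-\xi$ and $P_1(\mathsf U)=1$ for some $(\mathsf S,\mathsf U)$ in the model.*

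A learner knows the model and $\xi$. It receives $n\ge1$ independent draws from $P_0$ and $m\ge0$ from $P_1$. It returns any detector $\hat f:\mathbb R^d_+\to\{0,1\}$, possibly at random, where $1$ means unsafe.

Fix $\beta\in(0,1)$. A learner is *valid* if $\mathbb E\,P_1(\hat f=0)\le\beta$ whenever Assumption 1 holds. We study
$$\mathrm{FPR}^\star=\inf_{\text{valid learners}}\ \sup_{(P_0,P_1)}\ \mathbb E\,P_0(\hat f=1),$$
where the supremum is over pairs satisfying Assumption 1. For $\beta=0.05$, this is a minimax version of FPR@95.

### 3.2 The exponent

Call an integer $j\ge0$ *coverable* if there is a finite set $\Omega$, with positive weights $\omega$ summing to one, and subsets $B_1,\dots,B_K$ of weight at most $\alpha$, such that every set of at most $j$ points lies in some $B_c$. Let $t(K,\alpha)$ be the least integer that is not coverable. Throughout,
$$t=t(K,\alpha)\ \text{ in the mask model},\qquad t=K\ \text{ in the subspace model}.$$
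The following are standard covering estimates.

**Proposition 1.** *We have $1\le t(K,\alpha)\le\min\{K,\ \lfloor\log K/\log(1/\alpha)\rfloor+1\}$, and $t(K,\alpha)=1$ exactly when $\alpha<1/K$. If $q\ge1/\alpha$ is a prime power and $K\ge(q^j-1)/(q-1)$, then $t(K,\alpha)\ge j$.*

For example, $t(100,1/4)=4$.

### 3.3 Two learners

**Residual scores.** Given a subspace $U\subseteq\mathbb R^d$, let $\mathcal W$ be the space of tuples $w=(w_A)_{A\subseteq[K]}$ with $w_A\in U$. Its dimension is $N=2^K\dim U$. Each $z\in U$ defines a homogeneous polynomial of degree $t$ on $\mathcal W$,
$$Q_z(w)=\sum_{\mathcal A}\ \prod_{A\in\mathcal A}\langle w_A,z\rangle,\tag{1}$$
where $\mathcal A$ runs over the partitions of $[K]$ into $t$ nonempty groups. We say that $w$ gives $z$ the label $\mathbf 1\{Q_z(w)\ne0\}$. For $W\subseteq\mathcal W$, let $W_z^y$ be the set of $w\in W$ that give $z$ the label $y$.

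Let $H_j(W)$ be the space of restrictions to $W$ of homogeneous polynomials of degree $tj$. For $\lambda\in(0,1/2]$, we measure $W$ by its Hilbert series
$$\Phi(W)=\sum_{j\ge0}\lambda^{tj}\dim H_j(W).\tag{2}$$

> **Algorithm 1: HilbertHalving** (parameters $n_1,n_2,L,\lambda$)
>
> 1. Let $U$ be the span of $n_1$ safe examples.
> 2. Maintain a distribution $\nu$ on subsets of $\mathcal W$, initially the point mass at $\mathcal W$.
> 3. The current detector flags $z$ if $z\notin U$ or $\mathbb E_\nu\Phi(W_z^1)\ge\frac12\mathbb E_\nu\Phi(W)$.
> 4. Put $n_2$ further safe examples and $L-1$ unsafe examples in a uniformly random order.
> 5. While some unused example $(z,y)$ with $z\in U$ is misclassified, use the first one: replace $\nu$ by the equal mixture of the laws of $W$ and $W_z^y$, where $W\sim\nu$.
> 6. Return the current detector.

**The $\ell_1$ score.** Given indexed points $z_i$, a *cut* is an index set of the form $\{i:\|(z_i)_S-\mu\|_1>\tau\}$.

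> **Algorithm 2: CutVoting** (parameters $n',\eta$; test point $z$)
>
> 1. Pool $n'$ safe examples, the $m$ unsafe examples, and $z$. Let $\mathcal F$ be the family of their cuts of size at most $2(m+1)$.
> 2. Draw $i$ uniformly from $\{0,\dots,m\}$. Let $\mathcal F_i$ consist of the members of $\mathcal F$ that contain the first $i$ unsafe examples.
> 3. Flag $z$ if $\mathcal F_i\ne\emptyset$ and at least $\eta|\mathcal F_i|$ of its members contain $z$.

## 4 Theory: Exchange Rates under Local Sparsity

All constants below depend only on $K$, $\alpha$ and $\beta$.

**Theorem 1.** *In the mask and subspace models, let $L=\min\{m+1,k\}$. Then*
$$\mathrm{FPR}^\star\asymp\min\Big\{1,\ \Big(\frac kL\Big)^{t}\Big(\frac Ln+\xi\Big)\Big\}.\tag{3}$$
*The upper bound holds for every $d$. The lower bound holds for $d\ge k+\lceil4(m+1)/(1-\beta)\rceil$.*

**Theorem 2.** *There are $c,C>0$ such that the following holds when $L=m+1\le ck$. In the $\ell_1$ model,*
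$$c\min\Big\{1,\ 2^{ck/L}\Big(\frac Ln+\xi\Big)\Big\}\ \le\ \mathrm{FPR}^\star\ \le\ C\,(2L)^{Ck/L}\Big(\frac Ln+\xi\Big).$$
*In the $\ell_2$ model, $\mathrm{FPR}^\star\ge(1-\beta)/4$ for every $n$, even if $\xi=0$.*

**Frozen detectors.** Call a learner *$v$-frozen* if it builds a class $\mathcal G$ of VC dimension at most $v$ from the safe sample and its own randomness, and then returns a member of $\mathcal G$. We allow this last choice to use exact knowledge of $P_0$ and $P_1$.

The calibration of Chen et al. fixes a cluster map $c(z)$ and a score $s(z)$, and then thresholds $a_{c(z)}s(z)+b_{c(z)}$. Half-lines have VC dimension two, so with $\mathcal N_c$ clusters this procedure is $2\mathcal N_c$-frozen, however $c$ and $s$ were trained.

**Theorem 3.** *There is $c>0$ such that, for $1\le v\le ck$ and $d\ge k$, every valid $v$-frozen learner obeys the lower bounds of Theorems 1 and 2 with $L=v$, regardless of $m$.*

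**Proof idea.** For the upper bound in (3), a polynomial of degree $t$ splits a version space so that $\Phi(W)\ge\Phi(W^0_z)+\lambda^t\Phi(W^1_z)$. This asymmetric inequality limits Algorithm 1 to about $\lambda k$ missed unsafe examples and $\lambda^{1-t}k$ false alarms. We take $\lambda\asymp L/k$ and apply a leave-one-out argument.

For the $\ell_1$ score, a cut is determined by its size and one sum of sign vectors. Hence the number of small cuts does not grow with $n$.

For the lower bounds, we divide the $k$ dimensions into order $L$ blocks and hide one unsafe point among many candidates in each. Most blocks receive no label, so safe examples must rule out their candidates one at a time.

## 5 Discussion and Limitations

**A fixed labeled fraction restores linear sample complexity.** Let $\xi=0$ and $m=pn$ with $k^{-t}\le p\le1$. By (3), a small fixed false-positive rate needs
$$n\asymp k\,p^{-(1-1/t)}$$
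safe examples. Thus a budget such as $p=1\%$ gives linear dependence on $k$. When $t\ge2$, no vanishing fraction does. This is compatible with the bound of Chen et al., which concerns agreement with a population detector on safe inputs and leaves the clustering errors explicit.

**Contamination cannot be offset by safe data.** Even as $n\to\infty$, a small false-positive rate $\varepsilon$ requires $m+1\gtrsim k(\xi/\varepsilon)^{1/t}$.

**Clusters limit what calibration can use.** When $t\ge2$, Theorem 3 shows that per-cluster calibration can reach $n=O(k)$ in the worst case only if $\mathcal N_c=\Omega(k)$. With fewer clusters, the labels must be allowed to change the clusters or the score.

**Limitations.** The $\ell_1$ bounds differ by a factor $\log(2L)$ in the exponent, which we do not close. The constants in (3) are not optimized and grow at least exponentially in $K$, so the theorem describes scaling in $k,n,m,\xi$ and does not predict benchmark numbers. Recall is guaranteed in expectation, and we make no claim of computational efficiency. Adapters of bounded rank lie between our two residual models, and we do not determine their rate.

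## A Related Work

### A.1 Learning from One Class or from Two

Learning from positive examples with one-sided error goes back to Natarajan (1987) and Kivinen (1995); see Ben-David et al. (2026) for recent work. A union of $K$ masks is a $K$-term DNF, and its expansion as a $K$-CNF (Pitt and Valiant, 1988) gives a safe-only bound of order $k^K$. At the other extreme, VC bounds (Blumer et al., 1989) and distribution-free Neyman–Pearson rates (Kalan and Kpotufe, 2024) become informative once $m$ exceeds the VC dimension. Our results concern the range below that point.

### A.2 Trading One Kind of Mistake for Another

The closest work is on online learning with separate budgets for the two kinds of mistakes. Helmbold, Littlestone and Long (2000) give a general optimal algorithm and study linear constraints of the form in Lemma 3. Raman et al. (2024) and Balcan et al. (2026) describe the trade-off by mistake trees, and the latter convert the two budgets into separate error rates.

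These characterizations still have to be evaluated for each class. The generic bound for a finite class $\mathcal H$ with a budget of $a$ mistakes scales as $|\mathcal H|^{1/(a+1)}$ (Sayedi et al., 2010; Balcan et al., 2026). For masks this is exponential in $k/m$, and for subspaces it is infinite. Theorem 1 gives the sharp polynomial rate for both, with a lower bound that holds for independent samples. Algorithm 2 uses the biased vote of Sayedi et al.

### A.3 Borrowed Tools

Lemma 2 comes from the standard exact sequence for a hypersurface section. Its use here is a sequential, weighted relative of the zero-pattern count of Rónyai, Babai and Ganapathy (2001). The noise-tolerant update follows weighted majority (Littlestone and Warmuth, 1994). The leave-one-out conversion is classical; see Hanneke and Kontorovich (2021). Lemma 4 extends the argument of Chow (1961) from halfspaces to $\ell_1$ balls. The covering problem behind $t(K,\alpha)$ is dual to one about $j$-wise intersecting hypergraphs, where projective spaces are the usual examples (Frankl and Füredi, 1986).

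## B Proofs for the Theory Section

We read $1/\xi$ as $+\infty$ when $\xi=0$.

### B.1 The exponent and a polynomial labeling

**Proof of Proposition 1.** Zero is coverable, using empty sets $B_c$. The integer $K$ is not, because we can choose one point outside each $B_c$. If $j$ is coverable, then $j$ independent draws from $\omega$ always lie in a common $B_c$, so $1\le K\alpha^j$. This proves the first bounds and shows that $t(K,\alpha)=1$ when $\alpha<1/K$. If $\alpha\ge1/K$, then $K$ equally weighted singletons show that $1$ is coverable.

Finally, weight the points of the projective space of $\mathbb F_q^j$ uniformly. It has $(q^j-1)/(q-1)$ hyperplanes, each of weight less than $1/q$, and any $j-1$ points lie in one. Thus $j-1$ is coverable. ∎

**Lemma 1.** *Under Assumption 1 in the mask or subspace model, for every $U$ there is $w^\star\in\mathcal W$ that gives label $0$ to every $z\in U\cap\mathsf S$ and label $1$ to $P_1$-almost every $z\in U$.*

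**Proof.** Put $V_A=\sum_{c\in A}V_c$. We first show that each $z\in\mathsf U$ admits a partition $\mathcal A$ of $[K]$ into $t$ groups with
$$z\notin V_A\qquad\text{for all }A\in\mathcal A.\tag{4}$$

In the subspace model, take singletons. In the mask model, weight the support of $z$ by $z_j^2/\|z\|_2^2$. Each $S_c$ has weight at most $\alpha$. Since $t$ is not coverable, some set $T$ of at most $t$ active coordinates lies in no $S_c$. Assign each $c$ to an element of $T\setminus S_c$. This gives at most $t$ groups satisfying (4). Splitting a group preserves (4), and $t\le K$, so we can obtain exactly $t$ groups.

Now read (1) as a polynomial in $v\in\prod_AV_A^\perp$, for arbitrary $z\in\mathbb R^d$. If $z\in V_c$, it vanishes identically, because every partition has a group containing $c$.

If $z\in\mathsf U$, it does not. Take $\mathcal A$ from (4), choose $v_A$ with $\langle v_A,z\rangle\ne0$ for $A\in\mathcal A$, and set the other $v_A$ to zero. Exactly one term of (1) is then nonzero.

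Hence, for each $z\in\mathsf U$, a standard Gaussian $v$ has $Q_z(v)\ne0$ almost surely. By Fubini's theorem, some fixed $v$ works for $P_1$-almost every $z$. Let $w_A^\star$ be the orthogonal projection of $v_A$ onto $U$. Then $Q_z(w^\star)=Q_z(v)$ for all $z\in U$. ∎

### B.2 The Hilbert series and the upper bound in Theorem 1

**Lemma 2.** *For every $W\subseteq\mathcal W$ and $z\in U$,*
$$\Phi(W)\ge\Phi(W_z^0)+\lambda^t\,\Phi(W_z^1).$$
*Moreover, $1\le\Phi(W)\le(1-\lambda)^{-N}$ if $W\neq\emptyset$.*

**Proof.** Restriction maps $H_j(W)$ onto $H_j(W_z^0)$. For $j\ge1$, its kernel contains $Q_z\cdot H_{j-1}(W)$. A product $Q_zg$ vanishes on $W$ exactly when $g$ vanishes on $W_z^1$, so this subspace is isomorphic to $H_{j-1}(W_z^1)$. Therefore
$$\dim H_j(W)\ge\dim H_j(W_z^0)+\dim H_{j-1}(W_z^1),$$
with the last term absent for $j=0$. Multiply by $\lambda^{tj}$ and sum over $j$.

Constant functions give $\Phi(W)\ge1$. Counting monomials of every degree gives $\Phi(W)\le(1-\lambda)^{-N}$. ∎

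**Lemma 3.** *Suppose Step 5 of Algorithm 1 uses $a$ unsafe and $b$ safe examples, and some $w^\star\in\mathcal W$ mislabels $r$ of them. Then*
$$a+\lambda^tb\le8\lambda N+3r.$$

**Proof.** Let $\Psi=\mathbb E_\nu\Phi(W)$. When an unsafe example is used, it was not flagged, so $\mathbb E_\nu\Phi(W_z^1)<\Psi/2$. The new value of $\Psi$ is thus at most $\frac34\Psi$.

When a safe example is used, it was flagged. By Lemma 2, the new value is
$$\tfrac12\Psi+\tfrac12\mathbb E_\nu\Phi(W_z^0)\le\Psi-\tfrac{\lambda^t}2\,\mathbb E_\nu\Phi(W_z^1)\le(1-\lambda^t/4)\,\Psi.$$

The probability $\nu(w^\star\in W)$ starts at one. It halves when $w^\star$ mislabels the example and is unchanged otherwise. At the end, Lemma 2 gives
$$2^{-r}\le\Psi\le(1-\lambda)^{-N}e^{-(a+\lambda^tb)/4}.$$
Take logarithms, and use $-\log(1-\lambda)\le2\lambda$ and $4\log2<3$. ∎

**Proof of the upper bound in Theorem 1.** Flagging everything is valid, so $\mathrm{FPR}^\star\le1$. For the other bound, put $\bar N=2^K(K+1)k$ and run Algorithm 1 with
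$$n_1=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac k\xi\Big\rfloor\Big\},\qquad n_2=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\beta L}{6\xi}\Big\rfloor\Big\},\qquad\lambda=\frac{\beta L}{16\bar N}.$$
Here $\lambda\le1/2$ because $L\le k$. The dimensions in (2) are semialgebraic functions of the data, so the detector is measurable.

*The span.* Points of $\mathsf S$ span at most $Kk$ dimensions. Thus $j$ safe examples span at most $Kk+\xi j$ dimensions in expectation, and $\mathbb EN\le\bar N$. Among $n_1+1$ vectors, the number lying outside the span of the others is at most their rank. By exchangeability,
$$\mathbb E\,P_0(Z\notin U)\le\frac{Kk}{n_1+1}+\xi\le\frac{2Kk}n+(K+1)\xi.\tag{5}$$

*Leave-one-out.* Insert a fresh test example, with its true label, at a uniformly random position in Step 4. If this augmented run never uses it, the run coincides with the original one. In that case the final detector classifies it correctly, provided it lies in $U$. So an error on a test point in $U$ implies that the augmented run uses it. Examples of the same class are exchangeable in the augmented run.

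*Recall.* Unsafe points outside $U$ are flagged. Almost surely, the $w^\star$ of Lemma 1 mislabels only safe examples outside $\mathsf S$. The run augmented by an unsafe test point has $L$ unsafe examples, so Lemma 3 gives
$$\mathbb E\,P_1(\hat f=0)\le\frac{\mathbb Ea}L\le\frac{8\lambda\bar N+3\xi n_2}L\le\beta.$$

*False positives.* The run augmented by a safe test point has $n_2+1$ safe examples. Using $1/(n_2+1)\le2/n+6\xi/(\beta L)$, we get
$$\mathbb E\,P_0(\hat f=1,\ Z\in U)\le\frac{\mathbb Eb}{n_2+1}\le\lambda^{-t}\Big(\frac{\beta L}{2(n_2+1)}+3\xi\Big)\le\lambda^{-t}\Big(\frac{\beta L}n+6\xi\Big).$$
Add (5). Since $\lambda^{-1}\asymp k/L$ and $t\ge1$, the sum is $O\big((k/L)^t(L/n+\xi)\big)$. ∎

### B.3 Small cuts and the upper bound in Theorem 2

We identify $z$ with $z_S\in\mathbb R^k$.

**Lemma 4.** *Any finite sequence of points in $\mathbb R^k$ has at most $(J+1)^{k+1}$ cuts of size at most $J$.*

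**Proof.** For each cut $F$, fix $(\mu,\tau)$ realizing it. Choose $\sigma_i\in\{\pm1\}^k$ with $\langle\sigma_i,z_i-\mu\rangle=\|z_i-\mu\|_1$. The pair $(|F|,\sum_{i\in F}\sigma_i)$ takes at most $(J+1)^{k+1}$ values. We show that it determines $F$.

Let $F'$, realized by $(\mu',\tau')$, have the same pair. Put $g_i=\|z_i-\mu\|_1-\tau$ and define $g'_i$ likewise. Since $\|z_i-\mu'\|_1\ge\langle\sigma_i,z_i-\mu'\rangle$,
$$\sum_{i\in F}(g'_i-g_i)\ge\Big\langle\sum_{i\in F}\sigma_i,\ \mu-\mu'\Big\rangle+|F|(\tau-\tau').$$
Add the same inequality with the two cuts exchanged. The right sides cancel, and so do the terms indexed by $F\cap F'$. This leaves
$$\sum_{i\in F\setminus F'}(g'_i-g_i)+\sum_{i\in F'\setminus F}(g_i-g'_i)\ge0.$$
Every summand is strictly negative, so both sums are empty and $F=F'$. ∎

**Proof of the upper bound in Theorem 2.** Run Algorithm 2 with
$$n'=\min\{n,\lfloor\beta L/(2\xi)\rfloor\},\qquad\eta=(2L+1)^{-2(k+1)/(\beta L)}.$$

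*False positives.* Members of $\mathcal F_i$ have size at most $2L$, so at most $2L/\eta$ indices pass the vote. A safe test point is exchangeable with the $n'$ safe examples. Hence
$$\mathbb E\,P_0(\hat f=1)\le\frac{2L}{\eta(n'+1)}\le(2L)^{8k/(\beta L)}\Big(\frac{2L}n+\frac{4\xi}\beta\Big).$$

*Recall.* Regard an unsafe test point as unsafe example number $L$, which also defines $\mathcal F_L$. Call $i\in\{0,\dots,L-1\}$ bad if $\mathcal F_i=\emptyset$ or $|\mathcal F_{i+1}|<\eta|\mathcal F_i|$. Exchanging unsafe examples $i+1$ and $L$ shows that the miss probability is $\mathbb Ea/L$, where $a$ counts the bad indices.

By Markov's inequality, with probability at least $1-\beta/2$ at most $L$ of the safe examples lie outside $\mathsf S$. On that event the true cut belongs to $\mathcal F_L$. Lemma 4 then gives
$$1\le|\mathcal F_L|\le\eta^a(2L+1)^{k+1},$$
so $a\le\beta L/2$. Since always $a\le L$, we obtain $\mathbb Ea/L\le\beta$. ∎

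### B.4 Hiding unsafe points

A *$(G,M)$-design* consists of a base point $x_0$ and candidates $x_{g,i}$ for $g\in[G]$ and $i\in[M]$, all distinct, with the following property. For each selection $\iota\in[M]^G$, some $(\mathsf S,\mathsf U)$ in the model puts the selected candidates $x_{g,\iota_g}$ in $\mathsf U$ and all the other points in $\mathsf S$.

We use one standard inequality. There is an absolute constant $C_0\ge1$ such that, for independent $X_1,\dots,X_G$ and a class $\mathcal G$ of VC dimension at most $v$, where $v\ge1$,
$$\mathbb E\sup_{f\in\mathcal G}\Big|\frac1G\sum_g\big(f(X_g)-\mathbb Ef(X_g)\big)\Big|\le C_0\sqrt{v/G}.\tag{6}$$
See Vershynin (2018, Section 8.3). The proof there, by symmetrization and chaining, does not use identical distributions.

Put $\theta=(1-\beta)/4$.

**Lemma 5.** *Suppose the model has a $(G,M)$-design with $M\ge1/\theta$. Consider a valid learner that either (a) receives $m\le\theta G$ labels, or (b) is $v$-frozen with $C_0\sqrt{v/G}\le\theta$. Its worst-case false-positive rate is at least*
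$$\theta\min\big\{1,\ M\max\{\theta G/n,\ \xi\}\big\}.$$

**Proof.** Let $P_1^\iota$ be uniform on the selected candidates. We use two choices of $P_0^\iota$, each placing its remaining mass at $x_0$:

1. mass $p=\min\{1/(GM),\theta/n\}$ on every unselected candidate;
2. mass $p=\min\{1/(GM),\xi/G\}$ on every candidate.

Both satisfy Assumption 1. Draw $\iota$ uniformly. It suffices to show, for either choice, that the average false-positive rate is at least $\theta GMp$.

*(a)* Draw $g$ uniformly, and obtain $\iota'$ by changing $\iota_g$ to a uniformly random different value. Put $x=x_{g,\iota_g}$. Given $\iota$, the point $x$ has law $P_1^\iota$. So the learner trained under $\iota$ flags $x$ with probability at least $1-\beta=4\theta$.

The laws of the training data under $\iota$ and $\iota'$ have total variation distance at most $\theta+m/G\le2\theta$. Hence the learner trained under $\iota'$ flags $x$ with probability at least $2\theta$.

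Now $\iota'$ is uniform, and given $\iota'$, the point $x$ is uniform on the unselected candidates. These carry safe mass $G(M-1)p\ge GMp/2$, which proves the claim.

*(b)* Condition on the safe sample and on $\mathcal G$. The $\iota_g$ are then independent, and $\iota_g$ is uniform on a set $I_g$. Under choice 1, $I_g$ indexes the unseen candidates of block $g$, because the likelihood is the same for all selections that avoid the sample. Under choice 2, $I_g=[M]$.

Let $\bar P$ be the conditional mean of $P_1^\iota$. Validity and (6) give $\mathbb E\,\bar P(\hat f=1)\ge3\theta$.

Let $\rho$ be uniform on all candidates. Then $\mathrm{TV}(\bar P,\rho)=G^{-1}\sum_g(1-|I_g|/M)$. This has mean at most $np\le\theta$ under choice 1 and is zero under choice 2. Therefore $\mathbb E\,\rho(\hat f=1)\ge2\theta$.

The selected candidates have $\rho$-mass $1/M\le\theta$. Thus
$$\mathbb E\,P_0^\iota(\hat f=1)\ge GMp\,\big(\mathbb E\,\rho(\hat f=1)-1/M\big)\ge\theta GMp.\qquad∎$$

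**Lemma 6.** *There is $c_1>0$ such that, for $1\le G\le c_1k$ and $d\ge k$, the models have $(G,M)$-designs with $M\ge1/\theta$ and*

- *$M\ge(c_1k/G)^t$ in the mask and subspace models;*
- *$M=2^{\lfloor k/G\rfloor}$ in the $\ell_1$ model;*
- *$M$ arbitrarily large in the $\ell_2$ model.*

**Proof.** Each $g\in[G]$ receives its own block of coordinates, on which its candidates are supported. The blocks use at most $k$ coordinates in total, and $x_0=0$.

In the residual models it is enough to treat one block. Indeed, we can take each patch to be the direct sum of its parts in the $G$ blocks. It has dimension at most $k$, and the projection of a candidate onto it is computed within that candidate's block.

*Masks.* Let $(\Omega,\omega,B_1,\dots,B_K)$ show that $t-1$ is coverable, and put $h=|\Omega|$. No $B_c$ contains $\Omega$, so $h\ge t$. Take a prime $q\ge h$, identify $\Omega$ with a subset of $\mathbb F_q$, and use the coordinates $\Omega\times\mathbb F_q$. The candidates are
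$$x_f=\sum_{a\in\Omega}\sqrt{\omega_a}\;e_{(a,f(a))},$$
where $f$ runs over the $q^t$ polynomials of degree less than $t$ over $\mathbb F_q$. To select $f$, use the masks
$$S_c=\{(a,y):\ y\ne f(a)\ \text{ or }\ a\in B_c\}.$$
Then $\|x_f\|_2=1$ and $\|\Pi_cx_f\|_2^2=\omega(B_c)\le\alpha$. Any other polynomial $f'$ agrees with $f$ on at most $t-1$ points of $\Omega$. These lie in some $B_c$, so $x_{f'}\in\mathbb R^{S_c}$.

*Subspaces.* Index the patches by $c=0,\dots,K-1$. Fix $h\ge K$ so large that
$$(h-c)^2\ge(1-\alpha)(h+1)(h+c^2)\qquad\text{for all these }c.$$
Take $\Omega\subseteq\mathbb F_q$ of size $h$, and add one coordinate $*$ to $\Omega\times\mathbb F_q$. For the $q^K$ polynomials $f$ of degree less than $K$, put $y_f=\sum_{a\in\Omega}e_{(a,f(a))}$ and $x_f=y_f+e_*$.

To select $f$, let $V_c$ be the hyperplane of the block orthogonal to $y_f-ce_*$. Any other $f'$ agrees with $f$ on exactly $c$ points for some $c<K$, and then $x_{f'}\in V_c$. On the other hand,
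$$\frac{\|\Pi_cx_f\|_2^2}{\|x_f\|_2^2}=1-\frac{(h-c)^2}{(h+1)(h+c^2)}\le\alpha.$$

In both constructions, $h$ depends only on $K$ and $\alpha$. Bertrand's postulate gives a prime $q\in[k/(4hG),\,k/(2hG)]$, so $G(hq+1)\le k$. For small enough $c_1$, this prime is at least $\max\{h,1/\theta\}$, and $M=q^t\ge(c_1k/G)^t$.

*The $\ell_1$ score.* Use blocks of $u=\lfloor k/G\rfloor$ coordinates, with candidates $\{\pm1\}^u$ in each. For a selection $\iota$, put $\mu=-\sum_gx_{g,\iota_g}$. A candidate $x$ in block $g$ satisfies
$$\|x-\mu\|_1=Gu+\langle x,x_{g,\iota_g}\rangle,$$
and $\|x_0-\mu\|_1=Gu$. The radius $\tau=Gu+u-1$ excludes exactly the selected candidates. Also $2^u\ge1/\theta$ for small $c_1$.

*The $\ell_2$ score.* Use blocks of two coordinates, with any $M$ distinct unit vectors as candidates. With $\mu$ defined as before,
$$\|x-\mu\|_2^2=G+1+2\langle x,x_{g,\iota_g}\rangle,\qquad\|x_0-\mu\|_2^2=G.$$
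A radius slightly below $\sqrt{G+3}$ excludes exactly the selected candidates.

In the last two cases, translating by the all-ones vector puts all points and centers in the nonnegative orthant. ∎

### B.5 Completing the lower bounds

**Proof of the lower bounds in Theorems 1 and 2.** Put $G=\lceil(m+1)/\theta\rceil$. If $G\le c_1k$, then $G\asymp L$, and Lemmas 5(a) and 6 give all the stated bounds. In the $\ell_2$ model, we take $M\ge n/\theta$. This proves Theorem 2.

For Theorem 1 it remains to treat $G>c_1k$. Then $L\asymp k$, and we must show $\mathrm{FPR}^\star\gtrsim\min\{1,k/n+\xi\}$.

Let $S$ be a uniform $k$-subset of $[k+G]\subseteq[d]$, and let every patch be $\mathbb R^S$. Let $P_1$ be uniform on the vectors $e_j$ with $j\in[k+G]\setminus S$. Let $P_0$ put mass $p=\min\{1/k,\theta/n\}$ on each $e_j$ with $j\in S$, and the rest at zero.

Obtain $S'$ by exchanging a uniform element of $S$ for a uniform $j\in[k+G]\setminus S$. The law of the training data changes by at most $np+m/G\le2\theta$ in total variation. Given $S$, we have $e_j\sim P_1$. Given $S'$, the index $j$ is uniform on $S'$. As in Lemma 5(a),
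$$\mathrm{FPR}^\star\ge2\theta kp=2\theta\min\{1,\theta k/n\}.$$
Finally, the choice $P_0=(1-\xi)\delta_0+\xi P_1$ gives $\mathrm{FPR}^\star\ge(1-\beta)\xi$. ∎

**Proof of Theorem 3.** Put $G=\lceil C_0^2v/\theta^2\rceil\asymp v$. For small enough $c$, the condition $v\le ck$ implies $G\le c_1k$. Apply Lemma 5(b) to the designs of Lemma 6. ∎
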